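# Private Learning of Finite Classes: An Optimal Bound for Cumulative Privacy, and Topological Overlap from Spectral Expansion

Claude

*Autonomous unpublished manuscript*

## Abstract

Every finite class $H$ can be learned privately from $O(\log|H|)$ examples. A central open question is whether this many are ever needed when the VC dimension is constant. The best lower bound is $\Omega(\log\log\log|H|)$.

We settle the question for *cumulative* privacy, the notion that Cohen et al. introduced to study private optimization. A class of VC dimension two requires $\Theta(\log|H|)$ examples, even for improper learners. Under ordinary differential privacy the same class needs exponentially fewer.

We also limit a natural source of lower bounds for ordinary privacy. Consider the interior point problem for an intersection-closed class, on a distribution of datasets that is a strong spectral expander. We show that a fixed guess is correct with probability $2^{-\mathrm{poly}(\mathrm{VC},\,\log\log|H|)}$.

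The method behind this result gives a theorem of independent interest: every sufficiently good local spectral expander has Gromov's topological overlap property, in its top dimension. The worst-case sample complexity under ordinary privacy remains open.

## 1 Introduction

A private learner [KLN+08] receives independent examples labeled by an unknown concept from a class $H\subseteq\{0,1\}^X$. With probability at least $9/10$ it must return a predictor of error at most $1/10$. The predictor need not belong to $H$. The learner must also protect each example, in the following sense.

**Definition 1.1** ([DMNS06]). An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-*differentially private (DP)* if
$$\Pr[\mathcal A(S)\in F]\le e^\varepsilon\Pr[\mathcal A(S')\in F]+\delta$$
for all events $F$ and all datasets $S,S'$ that differ in one record.

Without privacy, the number of examples needed is proportional to the VC dimension. We ask how much larger it can be with privacy, as a function of $|H|$.

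### 1.1 On our current understanding of privately learning finite classes

The exponential mechanism learns $H$ from $O(\log|H|)$ examples [KLN+08]. For thresholds, Cohen, Lyu, Nelson, Sarlós and Stemmer [CLN+23] reduced this to $\widetilde O(\log^*|H|)$, matching the lower bound of [ALMM19]. For general classes, Moran and Yan [MY26] gave a bound nearly linear in the Littlestone dimension. Characterizations of the sample complexity appear in [DS26, YDL26].

These results do not say how large the sample complexity can be at a given size and VC dimension. Nissim, Stemmer and Tsfadia [NST26] asked whether it can reach $\Omega(\log|H|)$ when the VC dimension is far smaller. Stemmer and Tsfadia [ST26] obtained $\Omega(\log\log\log|H|)$ at VC dimension two, using a finite group with good mixing properties.

### 1.2 Cumulative privacy

The exponential mechanism sees the data only through the number of mistakes $\mathrm{err}_S(h)$ of each concept. It therefore satisfies a stronger guarantee, which [CLN+23] isolated for thresholds.

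**Definition 1.2.** Datasets $S,S'$ of equal size are *cumulatively adjacent* for $H$ if $|\mathrm{err}_S(h)-\mathrm{err}_{S'}(h)|\le1$ for every $h\in H$. An algorithm is $(\varepsilon,\delta)$-*cumulatively DP* if the inequality of Definition 1.1 holds for all such pairs.

On an ordered domain of size $N$, Cohen et al. showed that this guarantee raises the cost of finding an interior point from $\widetilde\Theta(\log^*N)$ to $\widetilde\Theta(2^{\log^*N})$. They deduced that $\widetilde\Theta(2^{\log^*N})$ is the optimal error for privately maximizing a score whose superlevel sets are intervals.

### 1.3 Our contributions

Our first result answers the question of [NST26] for cumulative privacy.

**Theorem 1.3** (Informal version of Theorems 2.4 and 2.6). *There are arbitrarily large classes $H$ of VC dimension at most two whose cumulatively private sample complexity is $\Theta(\log|H|)$. Under ordinary $(1,\delta)$-DP, $O(\log\log|H|+\log(1/\delta))$ examples suffice for the same classes.*

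So a general improvement on the $\log|H|$ bound must use more about the data than the low sensitivity of the mistake counts. Likewise, the optimization theorem of [CLN+23] does not extend from intervals to other families of VC dimension two. There the error can be $\Omega(\log N)$ (Corollary 2.5).

#### 1.3.1 Interior points on expanders

Let $H$ be closed under intersection. An *interior point* of a dataset is a point that lies in every member of $H$ containing the dataset. For intervals, this is the problem that underlies private learning of thresholds [BNSV15].

A natural plan for a strong lower bound is to find a distribution on datasets with two properties:

1. Its records are almost uncorrelated, even after conditioning on other records. That is, it is a *local spectral expander* (Definition 3.1).
2. No fixed point is likely to be an interior point.

We show that these requirements conflict once datasets have about $\log\log|H|$ records.

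**Theorem 1.4** (Informal version of Theorem 4.1). *Let $H$ be intersection-closed with VC dimension $v$. There is $d=O(v^2\log\log|H|)$ with the following property. On every $2^{-O(d^3)}$-local spectral expander of datasets with more than $d$ records, some fixed point is interior with probability at least $2^{-O(d^3)}$.*

#### 1.3.2 Topological overlap from spectral expansion

The proof of Theorem 1.4 is topological. Its main step also answers a question about expanders.

**Theorem 1.5.** *For every $d\ge1$ there is $\eta_d=2^{-O(d^3)}$ such that the following holds. Let $\Sigma$ be a $d$-dimensional one-sided $\eta_d$-local spectral expander. For every continuous $F:\Sigma\to\mathbb R^d$, some point lies in the images of $d$-faces of total weight more than $\eta_d$.*

Gromov [Gro10] introduced this overlap property and derived it from coboundary expansion over $\mathbb F_2$. Bounded-degree examples were found in [KKL16, EK16], through cosystolic expansion and the criterion of [DKW18]. Those arguments assume coboundary expansion of the links, and they apply to proper skeleta.

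Spectral assumptions were known to give overlap for *affine* maps [FGL+12, Opp20]. They do not imply coboundary expansion over $\mathbb F_2$ [GW16]. To our knowledge, it was open whether they give overlap for continuous maps (see the survey [Lub18]).

Ramanujan complexes over a residue field of size $q$ are $O_d(q^{-1/2})$-local spectral expanders [Gar73, Opp18]. For large $q$, Theorem 1.5 therefore applies to these complexes themselves, and not only to their skeleta.

Garland's method [Gar73] shows that real cycles in an expander can be filled. Overlap arguments need control over the *support* of the filling, which that method does not provide. We obtain this control by first deleting the faces to be avoided. We then prune until the remainder is again an expander, and apply Garland's method to it. A trace computation completes the proof.

#### 1.3.3 What remains open

We do not determine the worst-case sample complexity under ordinary privacy. Theorem 1.4 is not a private algorithm, since it says nothing about distributions whose records are moderately correlated, such as those in fingerprinting arguments.

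### 1.4 Paper structure

Section 2 treats cumulative privacy. Section 3 develops the pruning method and proves Theorem 1.5. Section 4 applies the method to interior points.

## 2 Cumulatively Private Learning

The concepts are the vertices of an expander of large girth, and the examples are balls. Girth keeps the VC dimension small, and expansion allows tracing.

The idea is related to the failure of Property A for graphs of large girth [Wil11] and to the expansion criterion of [YDL26]. As in [ST26], mixing is what handles improper predictors.

### 2.1 The class

Let $p\equiv q\equiv1\pmod 4$ be primes with $q>p$ and $p$ a square modulo $q$. Lubotzky, Phillips and Sarnak [LPS88] construct a $(p+1)$-regular graph $G=(V,E_G)$ on $N=q(q^2-1)/2$ vertices. Its girth is at least $2\log_p q$. Every nontrivial eigenvalue of its random walk operator $M$ has absolute value at most $\lambda:=2/\sqrt p$.

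Given $p$ and an integer $R\ge1$, take the least prime $q\equiv1\pmod{4p^{5R}}$. Quadratic reciprocity makes $p$ a square modulo $q$, and Linnik's theorem gives $q\le p^{O(R)}$. Thus
$$\mathrm{girth}(G)>10R,\qquad \log N=\Theta(R\log p).$$

Write $\mu$ for the uniform measure on $V$ and $\mathrm{dist}$ for graph distance. A ball of radius $R+1$ has measure at most $\beta:=p^{-10R}$.

The domain is $X=V\times[R]$. The class is $H=\{h_a:a\in V\}$, where
$$h_a(b,t)=1\iff \mathrm{dist}(a,b)\le t.$$
Distinct vertices give distinct concepts, so $|H|=N$.

**Lemma 2.1.** *The class $H$ has VC dimension at most two. So does the family consisting of $\emptyset$, $V$, and all balls of radius at most $R$.*

*Proof.* By the girth bound, distances inside a ball of radius $2R$ form a tree metric. Let $a_1,a_2,a_3,b$ lie in such a ball, with $\mathrm{dist}(a_1,a_2)$ the largest distance among the $a_i$. The four-point condition for trees says
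$$\mathrm{dist}(b,a_3)+\mathrm{dist}(a_1,a_2)\le\max\{\mathrm{dist}(b,a_1)+\mathrm{dist}(a_2,a_3),\ \mathrm{dist}(b,a_2)+\mathrm{dist}(a_1,a_3)\}.$$
Hence
$$\mathrm{dist}(b,a_3)\le\max\{\mathrm{dist}(b,a_1),\mathrm{dist}(b,a_2)\}.\tag{1}$$

Suppose $H$ shatters three points $(b_i,t_i)$. Let $h_o$ accept all three, and let $h_{a_i}$ reject only the $i$th. All the $a_i$ and $b_i$ are within distance $2R$ of $o$. Number the points so that $a_1,a_2$ is a farthest pair. Then (1) with $b=b_3$ is a contradiction.

Now suppose the second family shatters $a_1,a_2,a_3$. Their pairwise distances are at most $2R$. By (1), no ball of radius at most $R$ contains a farthest pair without the third point. ∎

### 2.2 Tracing on an expander

**Lemma 2.2.** *If $\mu(A)\le\lambda^2$, then $V$ has a linear order with two properties.*

1. *For $a\in A$, at most a $3\lambda$ fraction of the neighbors of $a$ come after $a$.*
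2. *For every $a\in V$, at most a $3\lambda$ fraction of the neighbors of $a$ lie in $A$ and come after $a$.*

*Proof.* Let $B$ be the set of vertices with more than a $\lambda$ fraction of their neighbors in $A$. Markov's inequality gives $\mu(B)\le\lambda$, so $U=A\cup B$ has measure at most $2\lambda$.

By the expander mixing lemma, every nonempty $U'\subseteq U$ contains a vertex with at most a $\mu(U')+\lambda\le3\lambda$ fraction of its neighbors in $U'$. List $V\setminus U$ first. Then list $U$ by repeatedly removing such a vertex.

A vertex of $U$ has at most a $3\lambda$ fraction of later neighbors. A vertex outside $U$ has at most a $\lambda$ fraction of its neighbors in $A$. ∎

**Lemma 2.3.** *For each $a\in V$, let $P_a$ be a distribution on outputs. Suppose each output $f$ has a set $A_f\subseteq V$ with $\mu(A_f)\le\lambda^2$, and that $\Pr_{f\sim P_a}[a\in A_f]\ge9/10$ for all $a$. Then for every $K\ge0$ there are adjacent $a,a'$ and an event $F$ with*
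$$P_a(F)-K\,P_{a'}(F)\ge\tfrac9{10}-3\lambda(K+1).$$

*Proof.* Let $\prec_f$ be the order that Lemma 2.2 gives for $A_f$. Put
$$F_{a,a'}=\{f:\ a\in A_f\text{ and }a'\prec_f a\}.$$
Choose a uniformly random directed edge $(a,a')$.

Given $a$ and $f\sim P_a$, the vertex $a'$ is a uniform neighbor of $a$. So the first property gives $\mathbb E\,P_a(F_{a,a'})\ge9/10-3\lambda$.

Given $a'$ and $f\sim P_{a'}$, the vertex $a$ is a uniform neighbor of $a'$. So the second property gives $\mathbb E\,P_{a'}(F_{a,a'})\le3\lambda$.

The claimed inequality therefore holds on average, and hence for some edge. ∎

### 2.3 Lower bounds

**Theorem 2.4.** *There is an absolute constant $c>0$ such that the following holds. Let $R$ be large, let $p$ be the least prime with $p\ge R^2$ and $p\equiv1\pmod4$, and let $H$ be the class above. Every $(1,\delta)$-cumulatively DP learner for $H$ that uses $n$ examples and has $\delta\le c/\sqrt n$ satisfies $n=\Omega(\log|H|)$.*

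The exponential mechanism matches this bound with $\delta=0$.

*Proof.* Here $\log|H|=\Theta(R\log R)$ and $\lambda\le2/R$. Suppose for contradiction that $n\le cR\ln R$.

**The distributions.** To sample from $D_a$, choose $t\in[R]$ uniformly. With probability $1/2$, let $b$ be a uniform neighbor of $a$, and call the example *near*. Otherwise let $b$ be uniform in $V$. Label $(b,t)$ by $h_a$. Every near example is positive.

Let $P_a$ be the distribution of the learner's output on a sample from $D_a^n$.

**A predictor fits few vertices.** Let $A_f$ be the set of $a$ for which $f$ has error at most $1/10$ on $D_a$. Put $\phi(b)=\mathbb E_t f(b,t)$. The error of $f$ on $D_a$ is at least
$$\tfrac12\bigl(1-M\phi(a)\bigr)+\tfrac12\bigl(\mathbb E\phi-\beta\bigr).$$
So $a\in A_f$ implies $M\phi(a)-\mathbb E\phi\ge1/2$. Since $\mathrm{Var}(M\phi)\le\lambda^2/4$, Chebyshev's inequality gives $\mu(A_f)\le\lambda^2$. The hypotheses of Lemma 2.3 therefore hold.

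**Adjacent vertices give close samples.** Fix adjacent $a,a'$. Couple the two samples so that they have the same radii, the same set of near positions, and the same centers at all other positions. Put
$$m=\max\{1,\lfloor(\ln n)/16\rfloor\}.$$
The coupling *fails* if a center at a non-near position is within distance $R+1$ of $a$, or if some radius occurs more than $m$ times.

The first event has probability at most $n\beta=o(1)$. The second has probability at most $R\binom n{m+1}R^{-(m+1)}$. We bound this in two cases.

- If $n\le R^{1/3}$, it is at most $n^2/R=o(1)$.
- Otherwise $m+1\ge(\ln R)/48$. The probability is then at most $R\,(48ec)^{(\ln R)/48}$, which is at most $1/R$ for small $c$.

Suppose the coupling does not fail. The two samples then differ only in the centers of their near examples. Split these examples into $k=4m$ groups, so that the radii in each group are distinct and congruent modulo $4$.

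Fix any concept $h_z$ and let $u=\mathrm{dist}(z,a)$. The old and new centers of a near example are both at distance between $u-2$ and $u+2$ from $z$. Changing the center can therefore affect $h_z$ only if the radius lies in $\{u-2,u-1,u,u+1\}$. Each group has at most one such example.

Changing one group at a time thus joins the two samples by $k$ cumulatively adjacent steps.

**Conclusion.** By group privacy, every event $F$ satisfies
$$P_a(F)\le e^kP_{a'}(F)+ke^k\delta+o(1).$$
We have $e^k\le e^4n^{1/4}$. Hence $ke^k\delta\le1/10$ for small $c$, and $\lambda(e^k+1)=o(1)$. This contradicts Lemma 2.3 with $K=e^k$. ∎

**Corollary 2.5.** *For arbitrarily large $N$, there is a family of scores on $N$ solutions whose superlevel sets have VC dimension at most two, and for which the following holds. Suppose an optimizer is $(1,1/2)$-DP with respect to pairs of scores at sup-distance at most one. If it guarantees additive error $\Delta$ with probability $9/10$, then $\Delta=\Omega(\log N)$.*

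*Proof.* Fix a prime $p\ge10^5$ with $p\equiv1\pmod4$, so that $R=\Theta(\log N)$. Use the scores
$$Q_a(z)=\max\{0,R-\mathrm{dist}(a,z)\}.$$
Lemma 2.1 bounds the VC dimension, and adjacent vertices have scores at sup-distance at most one.

An output $z$ has error less than $R$ exactly when $a\in A_z:=\{a:\mathrm{dist}(a,z)<R\}$. This set has measure at most $\beta\le\lambda^2$. If $\Delta<R$, Lemma 2.3 with $K=e$ gives an event with $P_a(F)-eP_{a'}(F)\ge4/5$, contradicting privacy. ∎

### 2.4 An upper bound for ordinary privacy

We use the Choosing Mechanism [BNS13] in the following form. Suppose each of $m$ records votes for at most $\kappa$ candidates. There is a $(1,\delta)$-DP algorithm that, with probability $99/100$, returns a candidate within $O(\log(\kappa m/\delta))$ votes of the maximum.

**Theorem 2.6.** *The class of Theorem 2.4 has a $(1,\delta)$-DP learner that uses $O(\log\log|H|+\log(1/\delta))$ examples.*

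*Proof.* For $w\in V$ and $0\le s\le R$, let $g_{w,s}(b,t)=1$ exactly when $\mathrm{dist}(w,b)+s\le t$.

Split the sample into $m$ blocks of a large constant size. The *list* of a block contains the zero predictor. If the centers of its first two examples are joined by a path of length at most $2R$, the list also contains every $g_{w,s}$ with $w$ on that path. Such a path is unique, so lists have size at most $\kappa=O(R^2)$.

A block votes for the members of its list that have error at most $1/20$ on its remaining examples. The learner runs the Choosing Mechanism on these votes, and is therefore private.

We first show that some predictor $g^*$ of error at most $1/100$ is listed with probability at least $10^{-6}$. If positive examples have mass at most $1/100$, take $g^*=0$.

Otherwise let $h_a$ be the target, and root the tree of radius $R$ around $a$ at $a$. Let $w$ be the deepest vertex whose subtree holds the centers of at least $99/100$ of the positive mass. Take $g^*=g_{w,\mathrm{dist}(a,w)}$. The triangle inequality gives $g^*\le h_a$, with equality for centers in that subtree. So $g^*$ has error at most $1/100$.

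Deleting $w$ from the tree leaves components that each hold at most $99/100$ of the positive mass. Hence $w$ lies between two independent positive centers with probability at least $1/100$. This proves the claim about $g^*$.

Choose the block size so that $g^*$ passes the error test with probability at least $1/2$, while any predictor of error above $1/10$ passes with probability at most $10^{-9}$. Let $p_g$ be the probability that a block votes for $g$, so $\sum_gp_g\le\kappa$. Put $j=\lceil10^{-7}m\rceil$. The probability that some predictor of error above $1/10$ gets at least $j$ votes is at most
$$\sum_{g:\ \text{error}>1/10}(emp_g/j)^j\le10^9\kappa\,(e/100)^j.$$
Meanwhile, $g^*$ gets at least $3\cdot10^{-7}m$ votes with probability $1-e^{-\Omega(m)}$. Taking $m=O(\log R+\log(1/\delta))$ completes the proof. ∎

## 3 Topological Overlap from Spectral Expansion

### 3.1 Preliminaries

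Let $\Sigma$ be a finite pure $d$-dimensional simplicial complex. Let $\pi$ be a distribution of full support on its $d$-faces, which we call *top faces*. Draw a top face from $\pi$ and order it uniformly as $(u_1,\dots,u_{d+1})$. We use the following notation.

- $\pi_k$ is the law of $\{u_1,\dots,u_k\}$.
- For a face $\tau$ with $k\le d$ vertices, $\pi_\tau$ is the law of $u_{k+1}$ given $\{u_1,\dots,u_k\}=\tau$.
- For $k\le d-1$, the *link graph* of $\tau$ is the weighted graph given by the law of $(u_{k+1},u_{k+2})$ under the same conditioning.

We write $\tau+u$ for $\tau\cup\{u\}$. Chain complexes have real coefficients and are augmented by $\mathbb R$ in degree $-1$. Chain maps are the identity in that degree.

**Definition 3.1.** The complex $\Sigma$ is a (one-sided) $\lambda$-*local spectral expander* if the random walk on every link graph, including that of $\emptyset$, has second largest eigenvalue at most $\lambda$.

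We take $0\le\lambda\le1$. For a random edge $(u,u')$ of a link graph and any function $f$, the definition gives
$$\mathbb E[f(u)f(u')]\le(\mathbb Ef)^2+\lambda\,\mathbb Ef^2.\tag{2}$$

**Lemma 3.2** (Garland [Gar73]). *Let $j\ge0$, and let $\Sigma'$ be a weighted pure $(j+1)$-dimensional complex. Suppose the link graph of every face with $j$ vertices has second eigenvalue less than $1/(j+1)$. Then $\widetilde H_j(\Sigma')=0$.*

*Proof.* Let $f$ be a $j$-cocycle orthogonal to the coboundaries. Orthogonality says that $u\mapsto f(\tau,u)$ has mean zero in each such link. Expanding the square of the coboundary gives
$$0=\mathbb E(\mathrm df)^2=(j+2)\Bigl(\mathbb Ef^2-(j+1)\,\mathbb E[f(\tau,u)f(\tau,u')]\Bigr).$$
The eigenvalue bound forces $f=0$. So the real cohomology in degree $j$ vanishes, and with it the homology. ∎

The next lemma says that a small set of vertices rarely becomes much denser when we condition on more vertices.

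**Lemma 3.3.** *Let $\Sigma$ be a $\lambda$-local spectral expander. Let $A$ be a vertex set with $\pi_\tau(A)\le\theta$, where $\theta>0$. Extend $\tau$ by $r\ge1$ random vertices to a face $\sigma$, where $|\tau|+r\le d$. Then*
$$\Pr[\pi_\sigma(A)>4^r\theta]\le\frac{4r\lambda}{\theta^2}\,\pi_\tau(A).$$

*Proof.* First let $r=1$. Put $B=\{u:\pi_{\tau+u}(A)>4\theta\}$, $a=\pi_\tau(A)$ and $b=\pi_\tau(B)$. By (2), the bilinear form
$$Q(f,g)=\mathbb Ef\,\mathbb Eg+\lambda\,\mathbb E[fg]-\mathbb E[f(u)g(u')]$$
is positive semidefinite. Also $Q(1_A,1_A)\le a^2+\lambda a$, and likewise for $B$. The Cauchy–Schwarz inequality for $Q$ gives
$$4\theta b\le\Pr[u\in B,\ u'\in A]\le ab+\lambda\sqrt{ab}+\sqrt{(a^2+\lambda a)(b^2+\lambda b)}\le2ab+4\sqrt{\lambda ab}.$$
Since $a\le\theta$, this yields $b\le4\lambda a/\theta^2$.

For general $r$, let $\tau=\rho_0\subset\dots\subset\rho_r=\sigma$ be the successive extensions. If $\pi_\sigma(A)>4^r\theta$, then some $i<r$ satisfies
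$$\pi_{\rho_i}(A)\le4^i\theta\qquad\text{and}\qquad\pi_{\rho_{i+1}}(A)>4^{i+1}\theta.$$
By the case $r=1$, this has probability at most $4\lambda\,\mathbb E[\pi_{\rho_i}(A)]/\theta^2$. Symmetry of the ordering gives $\mathbb E[\pi_{\rho_i}(A)]=\pi_\tau(A)$. Now sum over $i$. ∎

### 3.2 The pruning procedure

Set
$$K=2^{d+2},\qquad \epsilon_k=K^{-(d+1-k)}\quad(0\le k\le d),\qquad\Gamma=K^{2d+4},\qquad \eta_d=\frac1{4(d+2)^2\,\Gamma^{d+1}}.$$
Note that $\eta_d=2^{-O(d^3)}$.

> **Procedure Prune.** The input is a set $Z$ of top faces.
>
> 1. Delete the faces of $Z$, and call them *primary*.
> 2. Call a surviving face $\sigma$ with $|\sigma|\le d$ *damaged* if $\pi_\sigma\{u:\sigma+u\text{ is deleted}\}>\epsilon_{|\sigma|}$.
> 3. While a damaged face exists, choose one with the fewest vertices. Call it primary, and delete it together with all faces containing it.
> 4. Return the surviving faces, denoted $\mathrm{Core}(Z)$.

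Every deletion is forced. The deleted faces therefore form the smallest upward-closed family that contains $Z$ and leaves no damaged face. In particular,
$$Z\subseteq Z'\quad\Longrightarrow\quad\mathrm{Core}(Z')\subseteq\mathrm{Core}(Z).\tag{3}$$

For the rest of this section, $\Sigma$ is a $\lambda$-local spectral expander with $\lambda\le\eta_d$.

**Lemma 3.4.** *If $\pi(Z)\le\eta_d$, then the empty face survives.*

*Proof.* Let $p_k$ be the $\pi_k$-weight of the primary faces with $k$ vertices at the end of the procedure. Put $P=\sum_{k=0}^{d+1}p_k$. We have $p_{d+1}=\pi(Z)$ and $p_0\in\{0,1\}$, so it suffices to show that $P<1$.

Fix $\tau$ with $|\tau|\le d-1$. The set $\{u:\tau+u\text{ is primary}\}$ starts empty and grows during the procedure. Let $A_\tau$ be its last value of $\pi_\tau$-measure at most $\epsilon_{|\tau|}$. Then
$$\mathbb E_{\tau\sim\pi_j}\,\pi_\tau(A_\tau)\le p_{j+1}.\tag{4}$$

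Consider the moment at which a face $\sigma$ with $k\le d$ vertices is chosen in Step 3. Since $\sigma$ has survived so far, each deleted face $\sigma+u$ contains a primary face of the form $\tau+u$ with $\tau\subseteq\sigma$. There are at most $2^d$ choices of $\tau$. So at that moment, one of them satisfies
$$\pi_\sigma\{u:\tau+u\text{ is primary}\}>2^{-d}\epsilon_k.$$

*Case 1: $\tau=\sigma$.* By Markov's inequality, such faces $\sigma$ have total weight at most $2^dp_{k+1}/\epsilon_k\le\Gamma p_{k+1}$.

*Case 2: $|\tau|=j<k$.* At this moment $\tau$ survives, and it is not damaged, by the choice of $\sigma$. Its current set of primary extensions is therefore contained in $A_\tau$. Hence
$$\pi_\sigma(A_\tau)>2^{-d}\epsilon_k\ge4^{k-j}\epsilon_j.$$
Apply Lemma 3.3 with $\theta=\epsilon_j$, take a union bound over the subsets of $\sigma$ of size $j$, and use (4). Such faces $\sigma$ have total weight at most
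$$2^d\cdot\frac{4d\lambda}{\epsilon_0^2}\,p_{j+1}\le\Gamma\lambda\,p_{j+1}.$$

The two cases give $p_k\le\Gamma p_{k+1}+\Gamma\lambda P$ for every $k\le d$. Iterating,
$$p_k\le\Gamma^{d+1}\bigl(\pi(Z)+(d+1)\lambda P\bigr).$$
Summing over $k$ and using the definition of $\eta_d$, we get $P\le1/4+P/4$. Thus $P\le1/3$. ∎

**Lemma 3.5.** *If $\pi(Z)\le\eta_d$, then $\mathrm{Core}(Z)$ is a nonempty pure $d$-dimensional complex that contains no face of $Z$. Moreover, $\widetilde H_j(\mathrm{Core}(Z))=0$ for $-1\le j\le d-1$.*

*Proof.* Put $\epsilon=\epsilon_d$, so that $\lambda\le\epsilon\le1/(8d)$. The empty face survives, and each surviving face with at most $d$ vertices keeps at least a $1-\epsilon$ fraction of its extensions. This proves the first assertion and the case $j=-1$.

For $0\le j\le d-1$, weight the $(j+1)$-skeleton of the core by the restriction of $\pi_{j+2}$. Let $\tau$ be a surviving face with $j$ vertices. Let $W$ be the original edge weights of its link graph, and $W'$ the surviving ones. Every surviving vertex has lost at most an $\epsilon$ fraction of its weighted degree.

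Let $f$ be supported on the surviving vertices, with $\mathbb E_{\pi_\tau}f=0$. Using (2) and $|f(u)f(u')|\le(f(u)^2+f(u')^2)/2$, we get
$$\sum_{u,u'}W'(u,u')f(u)f(u')\le(\lambda+\epsilon)\,\mathbb E_{\pi_\tau}f^2,\qquad\sum_{u,u'}W'(u,u')f(u)^2\ge(1-\epsilon)\,\mathbb E_{\pi_\tau}f^2.$$
These functions form a subspace of codimension one. By the Courant–Fischer theorem, the second eigenvalue of the surviving link graph is at most
$$\frac{\lambda+\epsilon}{1-\epsilon}<\frac1d\le\frac1{j+1}.$$
Lemma 3.2 now applies. ∎

### 3.3 A fixed-point lemma

**Lemma 3.6.** *Let $Y$ be a finite-dimensional acyclic chain complex in degrees $-1,\dots,d$, with a fixed basis. Assign to each basis element $y$ of nonnegative degree a set $Z_y$ of top faces of $\Sigma$. Let $\Phi:C_*(\Sigma)\to Y$ be a chain map. Assume:*

1. *If $y'$ has nonnegative degree and appears in $\partial y$, then $Z_y\subseteq Z_{y'}$.*
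2. *If $y$ appears in $\Phi(\sigma)$, then every top face containing $\sigma$ belongs to $Z_y$.*

*Then $\pi(Z_y)>\eta_d$ for some $y$.*

*Proof.* Suppose not. We construct a chain map $\Psi:Y\to C_*(\Sigma)$, by induction on degree, such that $\Psi(y)$ is supported in $\mathrm{Core}(Z_y)$.

By the first assumption and (3), the cycle $\Psi(\partial y)$ is supported in $\mathrm{Core}(Z_y)$. Its degree is at most $d-1$, so by Lemma 3.5 it is a boundary there. Let $\Psi(y)$ be a filling.

Since $Y$ is acyclic, the Hopf trace formula gives
$$\sum_{i=-1}^d(-1)^i\,\mathrm{tr}(\Phi\Psi\mid Y_i)=0.$$
The trace in degree $-1$ equals one. So some $y$ of nonnegative degree appears in $\Phi\Psi(y)$. Hence $y$ appears in $\Phi(\sigma)$ for some face $\sigma\in\mathrm{Core}(Z_y)$.

The core is pure, so $\sigma$ lies in a surviving top face. That face is not in $Z_y$, which contradicts the second assumption. ∎

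### 3.4 Proof of Theorem 1.5

Suppose every point is covered by images of top faces of total weight at most $\eta_d$.

Let $\Delta\subset\mathbb R^d$ be a $d$-simplex containing $F(\Sigma)$. The images of the top faces are compact. So every point has a neighborhood that meets only the images containing that point.

For a simplex $s$ of a triangulation $T$ of $\Delta$, let $Z_s$ be the set of top faces whose image meets the open star of $s$. By the Lebesgue number lemma, we can choose $T$ so fine that $\pi(Z_s)\le\eta_d$ for every nonempty $s$.

We apply Lemma 3.6 to the acyclic complex $Y=C_*(T)$. If $s'$ is a face of $s$, then the open star of $s$ is contained in that of $s'$. This gives the first assumption.

Take a simplicial approximation $\varphi$ of $F$, defined on an iterated barycentric subdivision of $\Sigma$. Let $\Phi$ be the subdivision chain map followed by $\varphi_\#$.

If $s$ appears in $\Phi(\sigma)$, then some $x\in\sigma$ has $\varphi(x)$ in the relative interior of $s$. The smallest simplex of $T$ containing $F(x)$ also contains $\varphi(x)$, so it has $s$ as a face. Thus $F(x)$ lies in the open star of $s$. This gives the second assumption.

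Lemma 3.6 now yields $\pi(Z_s)>\eta_d$ for some $s$, a contradiction. ∎

## 4 Interior Points for Intersection-Closed Classes

Let $H$ be a family of subsets of a finite nonempty set $X$, closed under pairwise intersection. For $S\subseteq X$, let $\mathrm{cl}(S)$ be the smallest member of $H\cup\{X\}$ containing $S$. Its elements are the interior points of $S$.

We model a distribution on datasets by a weighted complex whose vertices $u$ carry records $x(u)\in X$. A random dataset is $x(\sigma)$ for a random top face $\sigma$. Different vertices may carry the same record.

**Theorem 4.1.** *There is an absolute constant $C$ such that the following holds. Let $H$ be intersection-closed, with $|H|\ge4$ and VC dimension at most $v$, where $v\ge1$. Put $d=\lceil Cv^2\log_2\log_2|H|\rceil$. For every $\eta_d$-local spectral expander of dimension at least $d$, and every assignment of records to its vertices, some $z\in X$ satisfies*
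$$\Pr_{\sigma\sim\pi}\bigl[z\in\mathrm{cl}(x(\sigma))\bigr]>\eta_d.$$

To apply Lemma 3.6, we need a short chain complex that takes the place of the triangulation of $\mathbb R^d$.

### 4.1 A doubly logarithmic bound on homology

For a set family $\mathcal F$, let $\langle\mathcal F\rangle$ be the complex of all subsets of its members.

The next proof uses a pair of points that few sets separate. This idea comes from the teaching and compression bounds of [MSWY15]. A related doubly logarithmic bound for flag complexes appears in [CKV19].

We use Haussler's packing bound [Hau95]: a family of VC dimension at most $w$, whose members pairwise differ on at least a $\gamma$ fraction of the domain, has size at most $e(w+1)(2e/\gamma)^w$. For $w\ge1$ this is at most $(30/\gamma)^w$.

**Lemma 4.2.** *Let $\mathcal F$ be intersection-closed, with VC dimension at most $v$ and at most $M$ members, where $M\ge4$. Then $\widetilde H_j(\langle\mathcal F\rangle)=0$ for all $j$ above $O(v^2\log\log M)$.*

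*Proof.* For every $M\ge1$, let $\ell(M)$ be the largest degree in which such a family can have nonzero homology. We have $\ell(1)=-1$, and we set $\ell(0)=-1$.

Suppose $j=\ell(M)\ge0$. Take an example $\mathcal F$ whose ground set $E$ is as small as possible. Then $|E|\ge2$.

**Choosing two points.** The dual family has VC dimension at most $v+1$. Indeed, suppose the points shatter the members $C_1,\dots,C_k$, and choose $x_i$ lying in all of them except $C_i$. Intersecting $C_k$ with subfamilies of $C_1,\dots,C_{k-1}$ then shatters $x_1,\dots,x_{k-1}$.

Sauer's lemma gives $|\mathcal F|\le|E|^{2v}$. By the packing bound for the dual family, some distinct $x,x'\in E$ are separated by at most a $30\,|\mathcal F|^{-1/(4v^2)}$ fraction of $\mathcal F$. After exchanging $x$ and $x'$ if necessary, the number $M'$ of members containing $x$ but not $x'$ satisfies
$$M'\le\min\bigl\{M/2,\ 15\,M^{1-1/(4v^2)}\bigr\}.\tag{5}$$

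**Passing to the link.** By minimality of $E$, deleting $x$ leaves no homology in degree $j$. The long exact sequence of the deletion shows that the link of $x$ has nonzero homology in degree $j-1$. This link is $\langle\mathcal A\rangle\cup\langle\mathcal B\rangle$, where
$$\mathcal A=\{C\setminus\{x\}:C\in\mathcal F,\ x\in C,\ x'\notin C\},\qquad\mathcal B=\{C\setminus\{x\}:C\in\mathcal F,\ x,x'\in C\}.$$

The complex $\langle\mathcal B\rangle$ is void or a cone with apex $x'$, so it has no homology. The intersection of the two complexes is $\langle\mathcal A'\rangle$, where
$$\mathcal A'=\{A\cap B:A\in\mathcal A,\ B\in\mathcal B\}\subseteq\mathcal A.$$
Both $\mathcal A$ and $\mathcal A'$ are intersection-closed, have VC dimension at most $v$, and have at most $M'$ members.

By Mayer–Vietoris, either $\widetilde H_{j-1}(\langle\mathcal A\rangle)\ne0$ or $\widetilde H_{j-2}(\langle\mathcal A'\rangle)\ne0$. Therefore $\ell(M)\le\ell(M')+2$.

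**Iterating.** While $M\ge15^{8v^2}$, inequality (5) multiplies $\log M$ by at most $1-1/(8v^2)$. This can happen $O(v^2\log\log M)$ times. After that, $O(v^2)$ halvings bring $M$ down to at most one. ∎

### 4.2 Proof of Theorem 4.1

The $d$-skeleton with weights $\pi_{d+1}$ is again an $\eta_d$-local spectral expander, and closure is monotone. So we may assume that $\Sigma$ has dimension exactly $d$.

If $\mathrm{cl}(\emptyset)\ne\emptyset$, any of its points works. Assume therefore that $\emptyset\in H$. Call the members of $H\cup\{X\}$ *closed*.

**A short resolution.** We construct a chain complex $Y$ whose basis elements carry closed sets as labels. It is the minimal resolution associated with a lattice [GPW99], and we include the argument for completeness. Write $Y_c$ for the span of the basis elements whose labels are contained in $c$. We require that:

- each $Y_c$ is a subcomplex, and it is acyclic when $c\ne\emptyset$;
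- only the generator in degree $-1$ has label $\emptyset$;
- all degrees are at most $d$.

Alongside $Y$ we build a chain map $\Theta$ from the full simplex on $X$ to $Y$, with $\Theta(S)\in Y_{\mathrm{cl}(S)}$.

Start with the generator in degree $-1$, and process the nonempty closed sets in order of size. For each closed set $c'$ already processed, and for $c'=\emptyset$, the map $\Theta$ induces an isomorphism in homology from the simplex on $c'$ to $Y_{c'}$.

The same holds for any union of these simplices and the corresponding sum of subcomplexes. This follows by induction on the number of sets, using Mayer–Vietoris and the five lemma. The induction works because the subcomplexes are spanned by basis elements and satisfy $Y_{c'}\cap Y_{c''}=Y_{c'\cap c''}$.

So when we reach $c$, the complex $Y_{<c}=\sum_{c'\subsetneq c}Y_{c'}$ has the homology of $\langle\{c'\in H:c'\subsetneq c\}\rangle$. By Lemma 4.2, this homology vanishes in degrees $d$ and above, provided $C$ is large enough.

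Choose cycles that form a basis of the homology of $Y_{<c}$. For each cycle, add a generator with label $c$ whose boundary is that cycle. The new generators have degree at most $d$, and $Y_c$ is now acyclic. Acyclicity lets us extend $\Theta$, by induction on dimension, to the simplices whose closure is $c$. At the end, $Y=Y_X$ is acyclic.

**Applying the fixed-point lemma.** Let $\Phi$ be the chain map induced by $u\mapsto x(u)$, followed by $\Theta$. Then $\Phi(\sigma)\in Y_{\mathrm{cl}(x(\sigma))}$.

For a basis element $y$ of nonnegative degree with label $c_y$, let $Z_y$ be the set of top faces $\sigma$ with $c_y\subseteq\mathrm{cl}(x(\sigma))$.

The labels appearing in $\partial y$ are contained in $c_y$, which gives the first assumption of Lemma 3.6. If $y$ appears in $\Phi(\sigma)$, then $c_y\subseteq\mathrm{cl}(x(\sigma))$. Since closure is monotone, this gives the second assumption.

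Hence $\pi(Z_y)>\eta_d$ for some $y$. Its label $c_y$ is nonempty, and any $z\in c_y$ satisfies the theorem. ∎

## References

- [ALMM19] N. Alon, R. Livni, M. Malliaris, S. Moran. Private PAC learning implies finite Littlestone dimension. STOC 2019.
- [BNS13] A. Beimel, K. Nissim, U. Stemmer. Private learning and sanitization: pure vs. approximate differential privacy. RANDOM 2013.
- [BNSV15] M. Bun, K. Nissim, U. Stemmer, S. Vadhan. Differentially private release and learning of threshold functions. FOCS 2015.
- [CKV19] A. Constantinescu, T. Kahle, M. Varbaro. Linear syzygies, hyperbolic Coxeter groups and regularity. Compositio Math., 2019.
- [CLN+23] E. Cohen, X. Lyu, J. Nelson, T. Sarlós, U. Stemmer. Õptimal differentially private learning of thresholds and quasi-concave optimization. STOC 2023.
- [DKW18] D. Dotterrer, T. Kaufman, U. Wagner. On expansion and topological overlap. Geom. Dedicata, 2018.
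- [DMNS06] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
- [DS26] P. Dharangutte, A. Sanyal. The sample complexity of private PAC learning. arXiv:2612.50950.
- [EK16] S. Evra, T. Kaufman. Bounded degree cosystolic expanders of every dimension. STOC 2016.
- [FGL+12] J. Fox, M. Gromov, V. Lafforgue, A. Naor, J. Pach. Overlap properties of geometric expanders. J. Reine Angew. Math., 2012.
- [Gar73] H. Garland. $p$-adic curvature and the cohomology of discrete subgroups of $p$-adic groups. Ann. of Math., 1973.
- [GPW99] V. Gasharov, I. Peeva, V. Welker. The lcm-lattice in monomial resolutions. Math. Res. Lett., 1999.
- [Gro10] M. Gromov. Singularities, expanders and topology of maps. Part 2. GAFA, 2010.
- [GW16] A. Gundert, U. Wagner. On eigenvalues of random complexes. Israel J. Math., 2016.
- [Hau95] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. JCTA, 1995.
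- [KKL16] T. Kaufman, D. Kazhdan, A. Lubotzky. Isoperimetric inequalities for Ramanujan complexes and topological expanders. GAFA, 2016.
- [KLN+08] S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? FOCS 2008.
- [LPS88] A. Lubotzky, R. Phillips, P. Sarnak. Ramanujan graphs. Combinatorica, 1988.
- [Lub18] A. Lubotzky. High dimensional expanders. ICM 2018.
- [MSWY15] S. Moran, A. Shpilka, A. Wigderson, A. Yehudayoff. Compressing and teaching for low VC-dimension. FOCS 2015.
- [MY26] S. Moran, C. Yan. Nearly linear private learning of Littlestone classes. arXiv:2610.23160.
- [NST26] K. Nissim, U. Stemmer, E. Tsfadia. Invited open problem: Does differential privacy make PAC learning much harder? COLT 2026.
- [Opp18] I. Oppenheim. Local spectral expansion approach to high dimensional expanders, Part I. Discrete Comput. Geom., 2018.
- [Opp20] I. Oppenheim. Local spectral expansion approach to high dimensional expanders, Part II. Discrete Comput. Geom., 2020.
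- [ST26] U. Stemmer, E. Tsfadia. Refuting the log-star conjecture for private learning. arXiv:2611.39890.
- [Wil11] R. Willett. Property A and graphs with large girth. J. Topol. Anal., 2011.
- [YDL26] H. Yu, B. Deng, X. Liu. Neighborhood growth and the sample complexity of differentially private learning. arXiv:2612.50893.
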